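# Sharp necessary conditions of near optimality for McKean-Vlasov stochastic evolution equations on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study controlled McKean-Vlasov evolution equations on a Hilbert space, with an arbitrary control set, control in the diffusion, and a fixed partial information structure. The drift and the diffusion are Lipschitz and the initial state has all moments. The data are of Hölder class $C^s$, $2<s\le 4$, in the state, with matching regularity in the law, uniformly in the control. We prove that every control whose cost is within $\varepsilon$ of the infimum satisfies a minimum principle of Peng's type up to an error of order $\varepsilon^{1-2/s}$ in $L_1$. The error, truncated at one, has the same order in $L_r$ for every $r<s/(s-2)$. Neither the exponent nor the range of $r$ can be improved. In particular, the order $\varepsilon^{1/3}$ known for finite dimensional diffusions is optimal for Lipschitz second derivatives, and it improves to $\varepsilon^{1/2}$ for Lipschitz third derivatives. No optimal control is assumed to exist.

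**Keywords:** McKean-Vlasov equation, Hilbert spaces, near optimal controls, minimum principle, partial information, relaxed controls.

**Mathematics Subject Classification:** 93E20, 49K27, 49K45, 60H15.

## 1. Introduction

In a McKean-Vlasov equation the coefficients depend on the law of the solution as well as on its current value. Ahmed [1] studied the control of such equations on Hilbert spaces by relaxed controls adapted to a subfiltration. His necessary condition [1, Theorem 6.2] states that an optimal control minimizes the expected integral of the Hamiltonian. It is a first order condition, it uses the convexity of the relaxed controls, and it concerns exact minimizers only. Minimizers are obtained in [1, Theorem 5.3] on sets of controls that are compact in a topology stronger than the weak star topology.

If the control set is not convex and the diffusion is controlled, a second adjoint process is needed, as Peng [16] showed. His principle was extended to evolution equations in [6, 8, 13], and to finite dimensional McKean-Vlasov equations by Buckdahn, Li and Ma [4]. Spille and Stannat gave a new proof of the latter result [18], treated common noise [19], and obtained a first order principle for McKean-Vlasov reaction-diffusion equations [17].

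Optimal controls may fail to exist, so one asks how nearly an $\varepsilon$-optimal control satisfies the principle. The closest earlier work is that of Zhou [20] on finite dimensional diffusions. Using Ekeland's principle, he bounded the integrated defect in Peng's condition by $C\varepsilon^\beta$ for every $\beta<1/3$. Meng and Shen [14] reached $\beta=1/3$, and the same method is applied to mean-field equations in [3]. The order $1/2$ is known for first order conditions obtained by convex variations; see for example [15]. The same defect serves as a residual in numerical methods [11, 12]. For general nonlinear problems with controlled diffusion and nonconvex control set, we know of no order better than $1/3$ and of no determination of the best order.

We determine the best order for the equations of [1]. Let $\Gamma_u(t,\omega)\ge0$ be the amount by which a control $u$ violates Peng's condition, given the controller's information. Assume Lipschitz dynamics, an initial state with all moments, and data of smoothness $s\in(2,4]$ in the sense of Section 4. Theorem 7.3 states that, for every admissible $u$,

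$$\|\Gamma_u\|_{L_1}+\|\Gamma_u\wedge1\|_{L_r}\le C_r\big(J(u)-\inf J\big)^{1-2/s},\qquad 1\le r<\frac{s}{s-2}.$$

Theorem 8.1 shows that the exponent and the range of $r$ are optimal for each $s$, and that no further smoothness gives an exponent above $1/2$. To our knowledge the orders above $1/3$, the $L_r$ bounds and their optimality are new even for scalar equations without a mean field.

For an optimal $u$ the estimate is Peng's principle for McKean-Vlasov evolution equations under partial information. For relaxed controls we also prove the inequality of [1] with an error of order $\varepsilon^{1/2}$, assuming only locally Lipschitz first derivatives. Compared with [1], we need more smoothness and more moments. The main estimate needs no optimality, convexity or compactness.

The proof does not use Ekeland's principle or a single spike variation. We switch rapidly between two controls, spending a random fraction $\theta$ of the time on the second. In the limit, the part of the perturbation of size $\sqrt\theta$ is driven by a new independent Wiener process. Reversing the sign of that process cancels the odd terms in the expansion of the cost.

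Several ingredients are borrowed. The extra noise is familiar from relaxation by martingale measures [7, 3]; a scalar approximation theorem under partial observation is in [2]. The limit is an instance of stable convergence [10]. The cancellation is the antithetic device, used for numerical schemes in [9]. We define the first adjoint by duality, as in [1, 13], and the second by a conditional expectation, as in [6, 8].

Sections 2 to 4 contain the model, the notation and the assumptions. Section 5 identifies the limit of switching controls, and Section 6 constructs the adjoint processes. The necessary conditions are proved in Section 7 and shown to be sharp in Section 8.

## 2. System model

Let $X$ and $H$ be real separable Hilbert spaces, and let $\mathcal L_2$ be the space of Hilbert-Schmidt operators from $H$ to $X$. Put $I=[0,T]$. The filtered space $(\Omega,\mathcal F,\mathcal F_t,P)$ satisfies the usual conditions. It carries a cylindrical $\mathcal F_t$-Wiener process $W$ on $H$, with coordinates $W^k$ in an orthonormal basis $(e_k)$. The filtration may be larger than that of $W$. A covariance $\mathcal R$, as in [1], is covered by replacing $\sigma$ below with $\sigma\mathcal R^{1/2}$.

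Write $\mathbf m=dt\otimes P$. The information of the controller is a fixed sub-$\sigma$-algebra $\mathcal G$ of the progressive $\sigma$-algebra on $I\times\Omega$, containing $E\times\Omega$ for every Borel set $E\subset I$. The predictable $\sigma$-algebra of a subfiltration is an example. Let $U$ be a nonempty measurable space, and let $\mathcal U_{ad}$ be the set of all $\mathcal G$-measurable maps $u:I\times\Omega\to U$.

The state and the cost are given by

$$dx=\{Ax+f(t,x,\mu,u)\}dt+\sigma(t,x,\mu,u)dW,\quad x(0)=x_0,\quad \mu(t)=\mathcal P(x(t)),\tag{1}$$

$$J(u)=\mathbf E\Big\{\int_I\ell(t,x(t),\mu(t),u(t))dt+\Phi(x(T),\mu(T))\Big\}.\tag{2}$$

Here $\mathcal P$ denotes the law, $f$ takes values in $X$, and $\sigma$ takes values in $\mathcal L_2$. All equations are understood in the mild sense. The excess cost of $u$ is

$$\varepsilon(u)=J(u)-\inf_{\mathcal U_{ad}}J .$$

We speak of the *relaxed case* if $U$ is the set of probability measures on a compact metric space and $f,\sigma,\ell$ depend on the control by integration against it. This is the model of [1].

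## 3. Mathematical framework

The norms of $L_n(P)$ and $L_r(\mathbf m)$ are written $\|\cdot\|_n$ and $\|\cdot\|_{L_r}$. A process $\zeta$ has *bounded moments* if $\sup_t\|\zeta(t)\|_n<\infty$ for every finite $n$. Let $\mathcal M$ be the set of probability measures on $X$ with all moments finite, equipped with the quadratic Wasserstein distance $\mathcal W_2$.

For expressions in $x,x',y,y'\in X$ and $\mu,\nu\in\mathcal M$, the sign $\lesssim$ means inequality up to a factor

$$K\Big(1+|x|+|x'|+|y|+|y'|+\int|z|^K(\mu+\nu)(dz)\Big)^K .$$

Only the variables that occur in the inequality are included. The constant $K$ does not depend on time or on the control value.

Let $s\in(2,4]$, and write $s=m+\alpha$ with $m\in\{2,3\}$ and $\alpha\in(0,1]$. A map $g$ between Hilbert spaces is *of class $C^s$* if it is $m$ times Fréchet differentiable and

$$|D^ig(x)|\lesssim1\quad(1\le i\le m),\qquad |D^mg(x')-D^mg(x)|\lesssim|x'-x|^\alpha .$$

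Thus $s=3$ and $s=4$ mean locally Lipschitz second and third derivatives, with polynomially growing constants.

Regularity in the law is measured by

$$\rho_s(\mu,\nu)=\inf\big(\mathbf E|a|^2+\mathbf E|b|^s\big)^{1/2}.\tag{3}$$

The infimum runs over all triples $(\zeta,a,b)$ of $X$-valued random variables such that

$$\mu=\mathcal P(\zeta),\qquad \nu=\tfrac12\mathcal P(\zeta+a+b)+\tfrac12\mathcal P(\zeta+a-b).$$

This transport cost charges less for a symmetric displacement than for a one-sided one. It need not be a metric. For $g$ of class $C^s$ we have

$$\rho_s\le\mathcal W_2\lesssim\rho_s^{2/s},\qquad\Big|\int g\,d(\nu-\mu)\Big|\lesssim\rho_s(\mu,\nu).\tag{4}$$

The first inequality follows by taking $b=0$, and it gives $\rho_s\lesssim 1$. The second follows from $\mathcal W_2\le\|a\|_2+\|b\|_s$. For the third, Taylor's formula and Hölder's inequality bound the integral, in the sense of $\lesssim$, by $\|a\|_2+\|b\|_s^2$.

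Let $(\Omega',P')$ be the canonical space of a second cylindrical Wiener process $B$ on $H$. We give $\bar\Omega=\Omega\times\Omega'$ the product measure and the augmented product filtration. The symbol $\mathbf E$ denotes expectation on $\Omega$ or $\bar\Omega$, and $\mathbf E'$ integrates over $\Omega'$ only. A tilde marks a copy on an independent copy of $\bar\Omega$, and $\tilde{\mathbf E}$ integrates over that copy.

## 4. Basic assumptions and existence of solutions

The letter $\phi$ stands for any of $f,\sigma,\ell,\Phi$. These maps are jointly measurable. We often omit the arguments $t\in I$ and $\xi\in U$, and all bounds are uniform in them.

**(A1):** $A$ generates a $C_0$-semigroup $S(t)$ on $X$. The initial state $x_0$ is $\mathcal F_0$-measurable and has all moments.

**(A2):** Each $\phi$ is bounded at $(x,\mu)=(0,\delta_0)$. For $\phi=f,\sigma$,

$$|\phi(x',\nu)-\phi(x,\mu)|\le K\big(|x'-x|+\mathcal W_2(\mu,\nu)\big).$$

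**(A3):** Each $\phi$ is Fréchet differentiable in $x$. There is a jointly measurable kernel $\phi_\mu(x,\mu;y)$, with Fréchet derivative $\phi_{\mu y}$ in $y$, such that the following hold with $\rho=\mathcal W_2(\mu,\nu)$:

$$|\phi_x(x,\mu)|+|\phi_{\mu y}(x,\mu;y)|\lesssim1,\qquad|\phi_{\mu y}(x,\mu;y')-\phi_{\mu y}(x,\mu;y)|\lesssim|y'-y|,\tag{5}$$

$$|\phi(x',\nu)-\phi(x,\mu)|+|\phi_x(x',\nu)-\phi_x(x,\mu)|\lesssim|x'-x|+\rho,\tag{6}$$

$$\Big|\phi(x,\nu)-\phi(x,\mu)-\int\phi_\mu(x,\mu;y)(\nu-\mu)(dy)\Big|\lesssim\rho^2.\tag{7}$$

**(A4):** For a given $s\in(2,4]$, each $\phi$ is of class $C^s$ in $x$ and each $\phi_\mu$ is of class $C^s$ in $y$. Inequalities (6) and (7) hold with $\rho=\rho_s(\mu,\nu)$, and

$$|\phi_{xx}(x',\nu)-\phi_{xx}(x,\mu)|\lesssim\big(|x'-x|+\rho_s(\mu,\nu)\big)^{2-4/s}.\tag{8}$$

Since $2-4/s\le\min(1,s-2)$, condition (8) restricts only the dependence on the law.

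**Remark 4.1.** By (4), assumptions (A3) and (A4) hold for $\phi=g(t,x,\int k\,d\mu,\xi)$ if the Hilbert space valued map $k$ and the maps $g(t,\cdot,\cdot,\xi)$ are of class $C^s$, uniformly in $(t,\xi)$. This covers mean-variance costs.

They also hold, with $s=3$, for the finite dimensional class $C_b^{2,1}$ of [18], in which the ordinary and Lions derivatives up to order two are bounded and Lipschitz. There $\phi_{\mu y}$ is the Lions derivative [5, Section 5.4]. Write $\nu=\mathcal P(\zeta+\eta)$, where $\eta=a\pm b$ with an independent fair sign. The increments in the law in (6) are linear in $\eta$ up to $C\|\eta\|_2^2$. The expression in (7) is bilinear in two independent copies of $\eta$ up to $C\|\eta\|_2^3$. Averaging over the signs replaces $\eta$ by $a$ in the main terms, which gives (6) and (7) with $\rho_3$. Finally, (8) follows from (4).

Let $u,v\in\mathcal U_{ad}$ and let $\theta:I\times\Omega\to[0,1]$ be $\mathcal G$-measurable. Put

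$$\phi^u(x,\mu)=\phi(t,x,\mu,u(t)),\qquad\Delta\phi=\phi^v-\phi^u,\qquad\phi^\theta=\phi^u+\theta\Delta\phi,$$

with $\Delta\Phi=0$. For $\kappa=\sqrt{\theta(1-\theta)}$ or $\kappa=0$, consider on $\bar\Omega$ the *mixed system*

$$d\hat x=\{A\hat x+f^\theta(\hat x,\nu)\}dt+\sigma^\theta(\hat x,\nu)dW+\kappa\Delta\sigma(\hat x,\nu)dB,\quad\hat x(0)=x_0,\quad\nu(t)=\mathcal P(\hat x(t)).\tag{9}$$

Its cost is

$$j(\theta,\kappa)=\mathbf E\Big\{\int_I\ell^\theta(\hat x,\nu)dt+\Phi(\hat x(T),\nu(T))\Big\}.$$

For $\theta=0$ we recover (1) and (2). From now on, constants $C$ never depend on $u$, $v$ or $\theta$.

**Lemma 4.2.** *Under* (A1)–(A3), *equation* (9) *has a unique solution with bounded moments, and $\sup_t\|\hat x(t)\|_n\le C_n$. The Picard iterates started from zero converge in these norms, uniformly in $u,v,\theta$. Moreover $|J(u)|\le C$.*

**Proof.** Let $\mathcal T$ be the Picard map, in which the law of the input is substituted for $\nu$. Let $n\ge2$. The $\mathcal W_2$ distance of two laws is at most the $L_n$ distance of the random variables. Hence (A2) and the Burkholder inequality at a fixed time give

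$$\|\mathcal T\zeta(t)-\mathcal T\zeta'(t)\|_n^2\le C\int_0^t\|\zeta(\tau)-\zeta'(\tau)\|_n^2d\tau,\qquad\|\mathcal T0(t)\|_n\le C.$$

The $i$th difference of the iterates is therefore at most $C^{i+1}/\sqrt{i!}$. Uniqueness follows from Gronwall's inequality. By (A2) and (6), $\ell$ and $\Phi$ grow polynomially, so $J$ is bounded. ■

## 5. Limits of switching controls

Let $\pi_n(t)=1$ if the fractional part of $nt$ is less than $\theta(t)$, and $\pi_n(t)=0$ otherwise. Let $u_n=v$ where $\pi_n=1$, and $u_n=u$ elsewhere. Then $u_n\in\mathcal U_{ad}$.

**Theorem 5.1.** *Assume* (A1)–(A3) *and let $\kappa=\sqrt{\theta(1-\theta)}$. Then $J(u_n)\to j(\theta,\kappa)$. In particular $j(\theta,\kappa)\ge\inf J$.*

**Proof.** *Step 1: weak limits.* For each $\omega$,

$$\pi_n\to\theta,\qquad(\pi_n-\theta)^2\to\kappa^2\qquad\text{weak star in }L_\infty(I).\tag{10}$$

If $\theta(\cdot,\omega)$ is a simple function, the first limit is the Riemann-Lebesgue lemma for periodic functions. The general case follows by squeezing, because $\pi_n$ is monotone in $\theta$. The second limit follows from $(\pi_n-\theta)^2=\pi_n(1-2\theta)+\theta^2$.

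Put $M_n=\int_0^\cdot(\pi_n-\theta)dW$ and $M=\int_0^\cdot\kappa\,dB$. The state $x_n$ of $u_n$ has drift $f^u+\pi_n\Delta f$ and noise $\sigma^\theta dW+\Delta\sigma\,dM_n$. System (9) has the same form, with $(\theta,M)$ in place of $(\pi_n,M_n)$.

*Step 2: convergence of the noise.* Call $g$ *elementary* if it is a bounded map into a separable Hilbert space, is measurable in $\omega\in\Omega$, and depends continuously on finitely many values $M^k(t_i)$. We write $g(M)$ and $g(M_n)$ for the resulting random variables. We claim that

$$\mathbf Eg(M_n)\to\mathbf Eg(M)\quad\text{for every real elementary }g.\tag{11}$$

Let $h$ be a deterministic step function with values in the span of finitely many $e_k$. Put

$$Z_n=\int_0^\cdot(h,dM_n),\qquad\mathcal E_n=\exp\big(iZ_n+\tfrac12\langle Z_n\rangle\big).$$

The martingales $\mathcal E_n$ are uniformly bounded and satisfy $d\mathcal E_n=i\mathcal E_ndZ_n$. Thus $\|\mathcal E_n(t)-\mathcal E_n(t')\|_2\le C|t-t'|^{1/2}$.

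Let $\zeta$ be a bounded real random variable on $\Omega$, and let $\int_I(h',dW)$ be its orthogonal projection on the closed space of Itô integrals. Then

$$\mathbf E[\zeta(\mathcal E_n(T)-1)]=i\,\mathbf E\int_I\mathcal E_n(\pi_n-\theta)(h,h')dt.$$

Freeze $\mathcal E_n$ at the left endpoints of a partition of mesh $\eta$. This changes the right side by at most $C\sqrt\eta$, and the frozen expression tends to zero by (10) and dominated convergence. Hence $\mathbf E[\zeta\mathcal E_n(T)]\to\mathbf E\zeta$.

By (10), $\langle Z_n\rangle_T$ converges boundedly to $V=\int_I\kappa^2|h|^2dt$. Replacing $\zeta$ by $\zeta e^{-V/2}$, we obtain

$$\mathbf E[\zeta e^{iZ_n(T)}]\to\mathbf E[\zeta e^{-V/2}]=\mathbf E\Big[\zeta\exp\Big(i\int_I(h,dM)\Big)\Big].$$

Lévy's continuity theorem, applied under $\zeta\,dP$ with $\zeta\ge0$, proves (11) for products of $\zeta$ with a deterministic bounded continuous function. For general $g$, tightness allows a continuous cutoff to a compact ball. On that ball $g$ is a measurable map from $\Omega$ to the separable space of continuous functions, so it is an $L_1$ limit of finite sums of such products. This proves (11).

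*Step 3: a transfer relation.* Let $\zeta_n$ on $\Omega$ and $\zeta$ on $\bar\Omega$ be square integrable. Write $\zeta_n\rightsquigarrow\zeta$ if, for each $\eta>0$, some elementary $g$ satisfies

$$\|\zeta-g(M)\|_2<\eta,\qquad\limsup_n\|\zeta_n-g(M_n)\|_2<\eta.$$

This relation is linear, and it is closed under $L_2$ approximation that is uniform for large $n$. It holds if $\zeta_n=\zeta\in L_2(\Omega)$. It is preserved by measurable maps $\Psi(\omega,\cdot)$ that are uniformly Lipschitz and bounded at zero.

Apply (11) to squared distances of elementary functions and to Lipschitz functions of them. It follows that $\zeta_n\rightsquigarrow\zeta$ implies convergence of the laws in $\mathcal W_2$, and also

$$\|\zeta_n-g(M_n)\|_2\to\|\zeta-g(M)\|_2\quad\text{for every elementary }g.\tag{12}$$

Now let $h_n$ and $h$ be progressive, with $h$ adapted to the completion of $\mathcal F_t\vee\sigma(M(\tau):\tau\le t)$. Suppose that $\sup_{n,t}\|h_n(t)\|_2<\infty$ and that $h_n(t)\rightsquigarrow h(t)$ for every $t$. Then

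$$\begin{gathered}\int h_ndt\rightsquigarrow\int h\,dt,\qquad\int\pi_nh_ndt\rightsquigarrow\int\theta h\,dt,\\ \int h_ndW\rightsquigarrow\int h\,dW,\qquad\int h_ndM_n\rightsquigarrow\int h\,dM.\end{gathered}\tag{13}$$

To prove this, approximate $h$ in mean square by an adapted step process $g(t,M)$. By the monotone class theorem, its value on $(t_i,t_{i+1}]$ can be taken elementary, $\mathcal F_{t_i}$-measurable in $\omega$, and dependent only on values of $M$ up to time $t_i$. For the stochastic integrals we also take it to vanish on all but finitely many $e_k$. By (12) and bounded convergence, $g(t,M_n)$ approximates $h_n$ equally well as $n\to\infty$. The four integrals are bounded in mean square uniformly in $n$, so it suffices to treat $h_n=g(\cdot,M_n)$.

For this integrand, the first relation is immediate. The second holds because $\int(\pi_n-\theta)g(t,M_n)dt\to0$ in $L_2$, by (10). Each stochastic integral is a finite sum, given by the same function of $(\omega,M_n)$ as the limit is of $(\omega,M)$. These sums are bounded in $L_4$, so radial truncation makes them elementary with a uniformly small error.

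*Step 4: states and costs.* Let $x_n^{(i)}$ and $\hat x^{(i)}$ be the Picard iterates. We show by induction that $x_n^{(i)}(t)\rightsquigarrow\hat x^{(i)}(t)$ for all $t$, and that $\hat x^{(i)}$ is adapted to the filtration in Step 3.

Suppose this holds for $i$. The laws then converge in $\mathcal W_2$, so by (A2) we may replace the law of $x_n^{(i)}(\tau)$ in the coefficients by its limit. The resulting coefficients, multiplied by $S(t-\tau)$, are Lipschitz maps that preserve $\rightsquigarrow$. Now (13) gives the relation for $i+1$. Adaptedness is preserved because the integrators are $W$ and $M$. By the uniform convergence in Lemma 4.2, $x_n(t)\rightsquigarrow\hat x(t)$.

The cost integrands are treated in the same way, using (6), after composing them with the radial projection on a large ball. The moment bounds make the error of this truncation uniformly small. By (13), the expected costs converge. ■

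## 6. Adjoint processes

Fix any $u\in\mathcal U_{ad}$, with state $x$ and law $\mu$. We write $\phi(t)$, $\phi_x(t)$, $\phi_{\mu y}(t;y)$ and so on for values along $(t,x(t),\mu(t),u(t))$. Likewise $\Delta\phi(t)=\Delta\phi(x(t),\mu(t))$. For $\Phi$ the time is always $T$. For a process $z$ on $\bar\Omega$ put

$$L_\phi z=\phi_x(t)z+\tilde{\mathbf E}[\phi_{\mu y}(t;\tilde x)\tilde z],\qquad N_\phi z=\phi_{xx}(t)(z,z)+\tilde{\mathbf E}[\phi_{\mu yy}(t;\tilde x)(\tilde z,\tilde z)].$$

For square integrable progressive $F,G,G'$ on $\bar\Omega$, consider

$$dz=(Az+L_fz+F)dt+(L_\sigma z+G)dW+G'dB,\qquad z(0)=0.\tag{14}$$

By (A2), $|f_x|,|\sigma_x|\le K$. With (5), this shows that $L_f$ and $L_\sigma$ are bounded on $L_n$ for $n\ge2$, uniformly in $t$ and $u$. Picard iteration gives a unique solution. Its $L_n$ norm is at most a constant times that of $(\int_I(|F|^2+|G|^2+|G'|^2)dt)^{1/2}$.

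**Lemma 6.1.** *Under* (A1)–(A3) *there is a unique square integrable progressive pair $(\psi,Q)$ on $\Omega$, with values in $X\times\mathcal L_2$, such that every solution of* (14) *satisfies*

$$\mathbf E\int_IL_\ell z\,dt+\mathbf EL_\Phi z=\mathbf E\int_I\{(\psi,F)+(Q,G)\}dt.\tag{15}$$

*Moreover $\|\psi\|_{L_2}+\|Q\|_{L_2}\le C$.*

**Proof.** For $G'=0$ and $(F,G)$ defined on $\Omega$, the left side is a bounded linear functional of $(F,G)$. The Riesz theorem gives $(\psi,Q)$.

For general data, $\mathbf E'$ commutes with $L_\phi$ and with integration in $dt$ and $dW$, and it annihilates integrals in $dB$. The statements about integrals are checked on step processes. Thus $\mathbf E'z$ solves (14) with data $(\mathbf E'F,\mathbf E'G,0)$, and (15) follows. ■

The Hamiltonian is

$$\mathcal H(t,\xi)=\ell(t,x(t),\mu(t),\xi)+(\psi(t),f(t,x(t),\mu(t),\xi))+(Q(t),\sigma(t,x(t),\mu(t),\xi)).$$

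Its derivatives are taken with $(\psi,Q)$ fixed and $\xi=u(t)$. Identity (15) is the transposition form of the adjoint equation

$$-d\psi=\{A^*\psi+\mathcal H_x(t)+\tilde{\mathbf E}\tilde{\mathcal H}_{\mu y}(t;x(t))\}dt-Q\,dW,\qquad\psi(T)=\Phi_x(T)+\tilde{\mathbf E}\tilde\Phi_{\mu y}(T;x(T)).$$

Only (15) will be used.

Assume now (A4). Let $\Lambda$ be Lebesgue measure on $I$ plus a unit mass at $T$. Define

$$\mathcal N(t)=\mathcal H_{xx}(t)+\tilde{\mathbf E}\tilde{\mathcal H}_{\mu yy}(t;x(t))\quad(t<T),\qquad\mathcal N(T)=\Phi_{xx}(T)+\tilde{\mathbf E}\tilde\Phi_{\mu yy}(T;x(T)).$$

Hölder's inequality gives $\mathbf E\int|\mathcal N|^{3/2}d\Lambda\le C$. For $Y$ with bounded sixth moments, exchanging the two copies gives

$$\mathfrak q(Y):=\mathbf E\int_I\mathcal N(Y,Y)d\Lambda=\mathbf E\int_I\{N_\ell Y+(\psi,N_fY)+(Q,N_\sigma Y)\}dt+\mathbf EN_\Phi Y.\tag{16}$$

For a progressive $\mathcal L_2$-valued process $\beta$ on $\Omega$ with bounded moments, let $Y_\beta$ solve

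$$dY=(AY+f_x(t)Y)dt+\sigma_x(t)Y\,dW+\beta\,dB,\qquad Y(0)=0.\tag{17}$$

Let $Y^{t,\zeta}$ solve the same equation with $\beta=0$, starting from $\zeta$ at time $t$. We set it equal to zero before $t$.

**Lemma 6.2.** *Under* (A1)–(A4) *there is a weakly progressive process $\Pi$ of bounded self-adjoint operators on $X$ such that $\sup_t\mathbf E|\Pi(t)|^{3/2}\le C$ and*

$$(\Pi(t)h,h')=\mathbf E\Big[\int_I\mathcal N(Y^{t,h},Y^{t,h'})d\Lambda\,\Big|\,\mathcal F_t\Big],\qquad h,h'\in X.\tag{18}$$

*For every $\beta$ as above,*

$$\mathfrak q(Y_\beta)=\mathbf E\int_I\operatorname{Tr}(\beta^*\Pi\beta)dt.\tag{19}$$

**Proof.** Let $\mathbb H$ be the Hilbert space of progressive $X$-valued processes in $L_2(\Lambda\otimes P)$. The equation

$$Y(t)=g(t)+\int_0^tS(t-\tau)\{f_xY\,d\tau+\sigma_xY\,dW\}$$

defines a bounded linear map $Y=\mathcal Kg$ on $\mathbb H$. We have $Y^{t,\zeta}=\mathcal Kg^{t,\zeta}$, where $g^{t,\zeta}=1_{[t,T]}S(\cdot-t)\zeta$.

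The usual moment estimate, applied to $1_E\zeta$ with $E\in\mathcal F_t$, gives $\mathbf E[|Y^{t,\zeta}(\tau)|^n|\mathcal F_t]\le C_n|\zeta|^n$. Hölder's inequality with exponents $3/2,6,6$ then yields

$$\mathbf E\Big[\int|\mathcal N||Y^{t,\zeta}||Y^{t,\zeta'}|d\Lambda\,\Big|\,\mathcal F_t\Big]\le C\,\Xi(t)|\zeta||\zeta'|,\qquad\Xi(t)^{3/2}=\mathbf E\Big[\int|\mathcal N|^{3/2}d\Lambda\,\Big|\,\mathcal F_t\Big].\tag{20}$$

The map $t\mapsto Y^{t,h}$ is continuous in $\mathbb H$ and bounded in every $L_n(\Lambda\otimes P)$, so it is continuous in $L_6(\Lambda\otimes P)$. The integral in (18) is therefore continuous in $t$ with values in $L_1(P)$, and it has a jointly measurable version.

Take its optional projection for $h,h'$ in a countable dense rational subspace of $X$. Where these projections form a bounded symmetric bilinear form, they define $\Pi$. Elsewhere put $\Pi=0$. By (20), for each $t$ the first case occurs almost surely and $|\Pi(t)|\le C\Xi(t)$. Approximation by simple random variables gives (18), and also

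$$\mathfrak q(Y^{t,\zeta})=\mathbf E(\Pi(t)\zeta,\zeta)\quad\text{for }\mathcal F_t\text{-measurable }\zeta\in L_6 .$$

Regard $\int_0^\cdot S(\cdot-t)\beta\,dB$ as an $\mathbb H$-valued random variable on $\Omega'$. It equals the Wiener integral $\sum_k\int_Ig^{t,\beta(t)e_k}dB^k(t)$. Indeed, for step processes $\beta$ of finite rank both are limits of the same Riemann sums, and both depend continuously on $\beta\in L_2(\mathbf m)$. The integrals in $dt$ and $dW$ in (17) can be computed with $\omega'$ fixed. Applying $\mathcal K$, we get

$$Y_\beta=\sum_k\int_IY^{t,\beta(t)e_k}dB^k(t)\quad\text{in }L_2(\Omega';\mathbb H).$$

If $\mathcal N$ is replaced by $\mathcal N1_{\{|\mathcal N|\le R\}}$, then $\mathfrak q$ is a bounded quadratic form on $\mathbb H$, and the Itô isometry gives

$$\mathfrak q(Y_\beta)=\sum_k\int_I\mathfrak q(Y^{t,\beta(t)e_k})dt.$$

Let $R\to\infty$. Dominated convergence applies on the left because $Y_\beta$ has bounded moments. It applies on the right by (20), since $\mathbf E\int\Xi|\beta|^2dt<\infty$. This proves (19). ■

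## 7. Necessary conditions of near optimality

For $v\in\mathcal U_{ad}$ put

$$\mathcal D_1^v(t)=\mathcal H(t,v(t))-\mathcal H(t,u(t)),\qquad\mathcal D^v(t)=\mathcal D_1^v(t)+\tfrac12\operatorname{Tr}\big(\Delta\sigma(t)^*\Pi(t)\Delta\sigma(t)\big).$$

The *gap* of $u$ and its *first order gap* are

$$\Gamma_u=\operatorname*{ess\,sup}_{v\in\mathcal U_{ad}}\mathbf E_{\mathbf m}[-\mathcal D^v\,|\,\mathcal G],\qquad\Gamma_u^1=\operatorname*{ess\,sup}_{v\in\mathcal U_{ad}}\mathbf E_{\mathbf m}[-\mathcal D_1^v\,|\,\mathcal G],$$

where $\mathbf E_{\mathbf m}$ denotes conditional expectation for the finite measure $\mathbf m$.

Both families contain zero and have an integrable bound. They are directed upward, because two controls can be pasted along a set in $\mathcal G$. So the gaps are nonnegative and integrable. By monotone convergence, every $\mathcal G$-measurable $\theta$ with values in $[0,1]$ satisfies

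$$\int\theta\,\Gamma_u\,d\mathbf m=\sup_v\Big(-\int\theta\,\mathcal D^vd\mathbf m\Big),\tag{21}$$

and the same holds for $\Gamma^1_u$ and $\mathcal D_1^v$. The inequality of [1, Theorem 6.2], taken over all of $\mathcal U_{ad}$, says that $\Gamma_u^1=0$. Peng's condition says that $\Gamma_u=0$. The quantity estimated in [14, 20] is $\|\Gamma_u\|_{L_1}$.

To expand $j(\theta,\kappa)$ for random $\theta$, we need a notion of order that takes account of where $\theta$ is large. Fix $s\in(2,4]$ and $q>s/2$, and suppose that $\theta$ is not zero almost everywhere. Put

$$\delta=\|\theta\|_{L_q}^{1/2},\qquad\Theta(t)=\Big(\int_0^t\theta^qd\tau\Big)^{1/(2q)},\qquad\chi_\lambda(t)=1_{\{\Theta(t)\le\lambda\}},$$

$$[\zeta]_{k,n,t}=\sup_{\lambda\ge\delta}\lambda^{-k}\|\chi_\lambda(t)\zeta\|_n .$$

For $k\ge0$ and a progressive process $\zeta$ on $\bar\Omega$, we write

- $\zeta=O(k)$ if $\sup_t[\zeta(t)]_{k,n,t}\le C_n$ for every $n$;
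- $\zeta=O_2(k)$ if $\|(\int_I\chi_\lambda|\zeta|^2dt)^{1/2}\|_n\le C_n\lambda^k$ for every $n$ and every $\lambda\ge\delta$.

By Hölder's inequality, $O(k)O(k')=O(k+k')$ and $|O(k)|^\alpha=O(\alpha k)$ for $\alpha>0$. The constant $\delta^k$ is $O(k)$. Since $\delta,\Theta\le T^{1/(2q)}$, the order may be lowered in either notation. The class $O(0)$ consists of the processes with uniformly bounded moments, and $w$ denotes any nonnegative process in this class.

**Lemma 7.1.** *Assume* (A1)–(A3).

(a) *If $\zeta=O(k)$, then $\zeta=O_2(k)$, $\sqrt\theta\,\zeta=O_2(k+1)$ and $\theta\zeta=O_2(k+s/2)$.*

(b) *If $m\ge1$ and $mk<2q$, then for all large $n$ every random variable $\zeta$ satisfies $\|\zeta\|_m\le C\delta^k[\zeta]_{k,n,t}$ for every $t$.*

(c) *Let $\zeta$ have bounded moments and solve $d\zeta=(A\zeta+g_1)dt+g_2dW+g_3dB$, $\zeta(0)=0$. If $|g_i|\le C|\zeta|+O_2(k)$, then $\zeta=O(k)$. The bound may contain the further term $w(t)\|\zeta(t)\|_m$, provided that $m\ge1$ and $mk<2q$.*

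(d) *If $h=O_2(s)$, then $\mathbf E\int_I(1+|\psi|+|Q|)|h|dt\le C\delta^s$.*

**Proof.** (a) The first claim is Minkowski's inequality. We have $\int\chi_\lambda\theta^qdt\le\lambda^{2q}$. Put $m=2q/s>1$. Since $2m\ge q$ and $\theta\le1$,

$$\Big(\int\chi_\lambda\theta^qdt\Big)^{1/q}\le\lambda^2,\qquad\Big(\int\chi_\lambda\theta^{2m}dt\Big)^{1/m}\le\lambda^s.$$

The other claims follow by applying Hölder's inequality in time to $\int\chi_\lambda\theta|\zeta|^2dt$ and to $\int\chi_\lambda\theta^2|\zeta|^2dt$.

(b) We argue as in Lenglart's domination inequality. Let $E_0=\{\Theta(t)\le\delta\}$, and let $E_i=\{2^{i-1}\delta<\Theta(t)\le2^i\delta\}$ for $i\ge1$. Since $\mathbf E\Theta(T)^{2q}=\delta^{2q}$, we have $P(E_i)\le2^{-2q(i-1)}$. Hence

$$\mathbf E|\zeta|^m\le[\zeta]_{k,n,t}^m\sum_{i\ge0}(2^i\delta)^{km}P(E_i)^{1-m/n}.$$

The sum is at most $C\delta^{km}$ as soon as $2q(1-m/n)>km$.

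(c) On $\{\chi_\lambda(t)=1\}$ we have $\chi_\lambda=1$ on $[0,t]$. On this event we may replace $g_i$ by $\chi_\lambda g_i$ in the formula for $\zeta(t)$. The Burkholder and Minkowski inequalities give

$$\|\chi_\lambda(t)\zeta(t)\|_n^2\le C\lambda^{2k}+C\int_0^t\big\{\|\chi_\lambda(\tau)\zeta(\tau)\|_n^2+\|\zeta(\tau)\|_m^2\big\}d\tau,$$

where the last term occurs only in the second case. The function $V(t)=\sup_{\tau\le t}[\zeta(\tau)]_{k,n,\tau}$ is finite because $\delta>0$. For large $n$, part (b) and $\delta\le\lambda$ give $V(t)^2\le C+C\int_0^tV^2d\tau$. Gronwall's inequality proves the claim.

(d) Part (b), with $m=1$ and $t=T$, gives $\mathbf E\int|h|dt\le C\delta^s$. Next solve (14) with

$$F=|h|\psi/|\psi|,\qquad G=|h|Q/|Q|,\qquad G'=0,$$

where $0/0=0$. The solution $z$ has bounded moments. Choose $1<m<2q/s$. For $\phi=f,\sigma$ we have $|L_\phi z|\le K|z|+w\|z\|_m$. Thus $z=O(s)$ by (c), and $\sup_t\|z(t)\|_m\le C\delta^s$ by (b). The left side of (15) is therefore at most $C\delta^s$. Its right side is $\mathbf E\int(|\psi|+|Q|)|h|dt$. ■

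**Lemma 7.2.** (i) *Under* (A1)–(A4), *with $\kappa=\sqrt{\theta(1-\theta)}$ and $q>s/2$,*

$$\Big|j(\theta,\kappa)-J(u)-\int\theta\,\mathcal D^vd\mathbf m\Big|\le C_q\|\theta\|_{L_q}^{s/2}.$$

(ii) *Under* (A1)–(A3), *with $q>2$,*

$$\Big|j(\theta,0)-J(u)-\int\theta\,\mathcal D_1^vd\mathbf m\Big|\le C_q\|\theta\|_{L_q}^2.$$

**Proof.** We may assume $\delta>0$. We first prove (i).

Let $x^+=\hat x$ and $x^-(\omega,\omega')=\hat x(\omega,-\omega')$. Then $x^-$ solves (9) with $-B$ in place of $B$, and it has the same law $\nu(t)$. Define $a$ and $b$ by $x^\pm=x+a\pm b$, and write

$$[\phi]_\pm=\tfrac12\{\phi(x^+,\nu)\pm\phi(x^-,\nu)\}.$$

The processes $a$ and $b$ start from zero and satisfy

$$da=\{Aa+[f^\theta]_+-f(t)\}dt+\{[\sigma^\theta]_+-\sigma(t)\}dW+\kappa[\Delta\sigma]_-dB,\tag{22}$$

$$db=\{Ab+[f^\theta]_-\}dt+[\sigma^\theta]_-dW+\kappa[\Delta\sigma]_+dB.\tag{23}$$

Put

$$\varrho=(\mathbf E|a|^2+\mathbf E|b|^s)^{1/2},\qquad\gamma=|a|+|b|^2+\varrho,\qquad Y=Y_{\kappa\Delta\sigma(\cdot)}.$$

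By (3), $\rho_s(\mu(t),\nu(t))\le\varrho(t)$.

Let $g$ be of class $C^s$ and put $c=x+a$. In Taylor's formula at $c$, the odd terms cancel in the sum of $g(x^+)$ and $g(x^-)$, and the even terms cancel in their difference. Thus

$$\big|\tfrac12\{g(x^+)+g(x^-)\}-g(c)-\tfrac12D^2g(c)(b,b)\big|\le w|b|^s,\tag{24}$$

$$\big|\tfrac12\{g(x^+)-g(x^-)\}-Dg(c)b\big|\le w|b|^{\min(s,3)}.\tag{25}$$

*Step 1: $b=O(1)$ and $Y=O(1)$.* The coefficients in (23) are bounded by $C|b|+\sqrt\theta\,w$. Those of the equation for $Y$ are bounded by $C|Y|+\sqrt\theta\,w$. Apply Lemma 7.1(a) and (c).

*Step 2: $\gamma=O(s/2)$.* By (24) and (6),

$$\big|[\phi^u]_+-\phi^u(x,\mu)\big|\le w|a|+w(|b|^2+\varrho),\tag{26}$$

and the same holds for $\phi^v$. For $\phi=f,\sigma$, assumption (A2) allows the constant $K$ as the factor of $|a|$.

By Step 1 and Lemma 7.1(b), $\|b\|_s\le C\delta$. Hence $\varrho\le\|a\|_2+C\delta^{s/2}$. The coefficients in (22) are therefore bounded by

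$$K|a|+w\|a\|_2+w\big(|b|^2+\delta^{s/2}+\theta+\sqrt\theta\,|b|\big).$$

The last term is $O_2(s/2)$, because $s/2\le2$. Lemma 7.1(c) with $m=2$ gives $a=O(s/2)$. Part (b) then gives $\varrho\le C\delta^{s/2}$, and the claim follows.

*Step 3: $b-Y=O(s-1)$.* For $\phi=f,\sigma$, inequalities (25) and (6) give

$$\big|[\phi^\theta]_--\phi_x(t)Y\big|\le K|b-Y|+w\big(|b|^{\min(s,3)}+\gamma|b|+\theta|b|\big).$$

By (26), the coefficient of $dB$ in the equation for $b-Y$ is at most $\sqrt\theta\,w\gamma$. The forcing terms thus have order $\min(s,3)$ or $1+s/2$ in the sense of $O_2$. Both numbers are at least $s-1$, because $s\le4$. Apply Lemma 7.1(c).

*Step 4: expansion of the even parts.* Steps 1 to 3 show that

$$Z:=|b|^s+\gamma^{2-4/s}|b|^2+|b-Y|(|b|+|Y|)+\gamma^2=O(s).$$

By (24), (6) and (8),

$$\big|[\phi^u]_+-\phi^u(x,\nu)-\phi_x(t)a-\tfrac12\phi_{xx}(t)(Y,Y)\big|\le wZ.$$

By (7), up to an error $w\varrho^2$, the difference $\phi^u(x,\nu)-\phi(t)$ equals

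$$\tilde{\mathbf E}\big[\tfrac12\{\phi_\mu(t;\tilde x^+)+\phi_\mu(t;\tilde x^-)\}-\phi_\mu(t;\tilde x)\big].$$

Expand the kernel in $y$ in the same way. The last expression becomes

$$\tilde{\mathbf E}\big[\phi_{\mu y}(t;\tilde x)\tilde a+\tfrac12\phi_{\mu yy}(t;\tilde x)(\tilde Y,\tilde Y)\big],$$

with an error at most $w\,\mathbf E[wZ]\le Cw\delta^s$, by Lemma 7.1(b). Finally, (26) gives $|\theta[\Delta\phi]_+-\theta\Delta\phi(t)|\le\theta w\gamma$. Altogether,

$$[\phi^\theta]_+-\phi(t)=L_\phi a+\theta\Delta\phi(t)+\tfrac12N_\phi Y+R_\phi,\qquad|R_\phi|\le O(s)+\theta\,O(s/2).\tag{27}$$

Thus $R_f,R_\sigma,R_\ell$ are $O_2(s)$. For $\Phi$ the term containing $\theta$ is absent, so $\mathbf E|R_\Phi|\le C\delta^s$.

*Step 5: duality.* By symmetry, $j(\theta,\kappa)=\mathbf E\int[\ell^\theta]_+dt+\mathbf E[\Phi]_+$. By (22) and (27), $a$ solves (14) with

$$F=\theta\Delta f(t)+\tfrac12N_fY+R_f,\qquad G=\theta\Delta\sigma(t)+\tfrac12N_\sigma Y+R_\sigma,\qquad G'=\kappa[\Delta\sigma]_-.$$

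Use (27) for $\ell$ and $\Phi$, and then (15), (16) and Lemma 7.1(d). This gives

$$\Big|j(\theta,\kappa)-J(u)-\int\theta\,\mathcal D_1^vd\mathbf m-\tfrac12\mathfrak q(Y)\Big|\le C\delta^s.\tag{28}$$

Put $Y'=Y_{\theta\Delta\sigma(\cdot)}$. Since $\kappa^2=\theta-\theta^2$, identity (19) yields

$$\mathfrak q(Y)=\int\theta\operatorname{Tr}(\Delta\sigma^*\Pi\Delta\sigma)\,d\mathbf m-\mathfrak q(Y').$$

By Lemma 7.1(a) and (c), $Y'=O(s/2)$. Part (b) then gives $N_\phi Y'=O(s)$. By (16) and parts (b) and (d), $|\mathfrak q(Y')|\le C\delta^s$. This proves (i).

For (ii), take $s=4$ in the definition of the orders. Since $\kappa=0$, we have $b=Y=0$ and $\mathcal W_2(\mu,\nu)\le\|a\|_2=\varrho$. Steps 1 and 3 are void, and all terms with second derivatives are absent. Steps 2, 4 and 5 then use only (A1)–(A3), and (28) is the assertion. ■

We can now prove the main result.

**Theorem 7.3.** (i) *Assume* (A1)–(A4) *with $s\in(2,4]$, and let $1\le r<s/(s-2)$. There is a constant $C_r$ such that every $u\in\mathcal U_{ad}$ satisfies*

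$$\|\Gamma_u\|_{L_1}+\|\Gamma_u\wedge1\|_{L_r}\le C_r\,\varepsilon(u)^{1-2/s}.\tag{29}$$

(ii) *Assume only* (A1)–(A3), *and suppose that we are in the relaxed case or that $\sigma$ does not depend on the control. For $1\le r<2$ there is a constant $C_r$ such that every $u\in\mathcal U_{ad}$ satisfies*

$$\|\Gamma_u^1\|_{L_1}+\|\Gamma_u^1\wedge1\|_{L_r}\le C_r\,\varepsilon(u)^{1/2}.\tag{30}$$

**Proof.** (i) Write $\varepsilon=\varepsilon(u)$ and $p=s/(s-2)$. By Theorem 5.1, $j(\theta,\kappa)-J(u)\ge-\varepsilon$. Lemma 7.2(i) and (21) give

$$\int\theta\,\Gamma_u\,d\mathbf m\le\varepsilon+C_q\|\theta\|_{L_q}^{s/2}\tag{31}$$

for every $q>s/2$ and every $\mathcal G$-measurable $\theta$ with values in $[0,1]$.

For constant $\theta\in(0,1]$ this reads $\|\Gamma_u\|_{L_1}\le\varepsilon/\theta+C\theta^{s/2-1}$. By Lemma 4.2, $\varepsilon\le C_0$ for a constant $C_0$. Take $\theta=(\varepsilon/C_0)^{2/s}$ if $\varepsilon>0$, and let $\theta\downarrow0$ if $\varepsilon=0$. This proves the $L_1$ bound.

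Let $1<r<p$. The conjugate exponent of $p$ is $s/2$, so $q=r/(r-1)>s/2$. Put $V=\|\Gamma_u\wedge1\|_{L_r}$, and suppose $V>0$. Choose

$$\theta=c\,V^{p-r}(\Gamma_u\wedge1)^{r-1}.$$

Since $V\le T^{1/r}$, we have $\theta\le1$ for small $c>0$ independent of $u$. Moreover

$$\int\theta\,\Gamma_u\,d\mathbf m\ge cV^p,\qquad\|\theta\|_{L_q}=cV^{p-1},\qquad(p-1)s/2=p.$$

Hence (31) gives $cV^p\le\varepsilon+C_qc^{s/2}V^p$. As $s>2$, we can fix $c$ so that $C_qc^{s/2}\le c/2$. Then $V^p\le2\varepsilon/c$, which proves (29).

(ii) In the relaxed case, $j(\theta,0)=J((1-\theta)u+\theta v)$. If $\sigma$ does not depend on the control, then $j(\theta,0)=j(\theta,\sqrt{\theta(1-\theta)})$ and Theorem 5.1 applies. In both cases $j(\theta,0)\ge\inf J$. Repeat the argument with Lemma 7.2(ii) and $s=4$. ■

**Corollary 7.4.** *Assume* (A1)–(A4).

(a) *If $u$ is optimal, then for every $v\in\mathcal U_{ad}$, $\mathbf m$-almost everywhere,*

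$$\mathbf E_{\mathbf m}\Big[\mathcal H(t,v(t))-\mathcal H(t,u(t))+\tfrac12\operatorname{Tr}(\Delta\sigma^*\Pi\Delta\sigma)\,\Big|\,\mathcal G\Big]\ge0.$$

(b) *For every $\eta>0$ and $\beta\in(0,1)$ there is a constant $C$ such that $\mathbf m\{\Gamma_u>\eta\}\le C\varepsilon(u)^\beta$ for all $u\in\mathcal U_{ad}$.*

**Proof.** Part (a) is (29) with $\varepsilon(u)=0$. For (b), apply Markov's inequality with $r$ close to $s/(s-2)$, and recall that $\varepsilon(u)$ is bounded. ■

The exponent in (b) is arbitrarily close to one for every $s$. An $L_1$ bound of order $1/3$ gives only the exponent $1/3$ there.

**Remark 7.5.** In the relaxed case the $L_1$ bound in (30) uses only constant $\theta$. It therefore applies to any convex set $\mathcal V\subset\mathcal U_{ad}$: for all $u,v\in\mathcal V$,

$$\mathbf E\int_I\{\mathcal H(t,v(t))-\mathcal H(t,u(t))\}dt\ge-C\big(J(u)-\inf_{\mathcal V}J\big)^{1/2}.$$

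For a minimizer $u$ this is inequality (57) of [1].

## 8. Sharpness of the estimates

The examples below have $T=1$, $A=0$, $\ell=0$, $H=\mathbb R$, full information and no dependence on the law.

**Theorem 8.1.** (a) *For each $s\in(2,4]$ there are a scalar problem satisfying* (A1)–(A4) *and controls $u_k$ with $0<\varepsilon(u_k)\to0$ such that $\Gamma^1_{u_k}=0$ and $\Gamma_{u_k}=\varepsilon(u_k)^{1-2/s}$ identically.*

(b) *There are a scalar problem with polynomial data and controls $u_k$ with $0<\varepsilon(u_k)\to0$ such that $\Gamma_{u_k}=\Gamma^1_{u_k}\ge2\varepsilon(u_k)^{1/2}$.*

(c) *For each $s\in(2,4]$ there is a problem on $\mathbb R^2$ satisfying* (A1)–(A4) *for which* (29) *fails with $r=s/(s-2)$. Likewise,* (30) *can fail with $r=2$.*

**Proof.** (a) Take $U=[0,1]^2$, $f=\xi_1$, $\sigma=\xi_2$ and $x_0=0$. Let $\varphi\ge0$ be smooth, compactly supported in $(-1,1)$, and equal to $1-y^2$ near zero. With $h_k=2^{-k}$, put

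$$\Phi(x)=\sum_{k\ge2}h_k^s\,\varphi\Big(\frac{x-3h_k}{h_k}\Big).$$

Write $s=m+\alpha$ as in Section 3. The series converges uniformly with its first $m$ derivatives. The $m$th derivatives of its terms have disjoint supports and the same $\alpha$-Hölder seminorm. So $\Phi$ is of class $C^s$. Since $\Phi\ge0=\Phi(0)$, we have $\inf J=0$.

The constant control $u_k=(3h_k,0)$ gives $x(1)=3h_k$ and $\varepsilon(u_k)=h_k^s$. Since $\Phi'(3h_k)=0$, identity (15) gives $\psi=Q=0$. By (18), $\Pi=\Phi''(3h_k)=-2h_k^{s-2}$. Thus $\mathcal D_1^v=0$ and $\mathcal D^v=-h_k^{s-2}v_2^2$. It follows that

$$\Gamma_{u_k}=h_k^{s-2}=\varepsilon(u_k)^{1-2/s}.$$

(b) Take $U=[-1,1]$, $f=\xi$, $\sigma=0$, $x_0=0$ and $\Phi(x)=x^2$. For $u_k=h_k$ we have $\varepsilon(u_k)=h_k^2$ and $\psi=2h_k$. Both gaps equal $2h_k(1+h_k)$.

(c) Add to example (a) a second state coordinate that is constant in time. Let its value be an $\mathcal F_0$-measurable variable $N$ with $P(N=n)=2^{-n}$, $n\ge1$. Take the terminal cost $x_2^2\Phi(x_1)$. Assumptions (A1)–(A4) hold, and $\inf J=0$.

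Let $u=u_k$ on $\{N=n\}$ and $u=0$ elsewhere. As in (a),

$$\varepsilon(u)=2^{-n}n^2h_k^s,\qquad\Gamma_u=n^2h_k^{s-2}\quad\text{on }\{N=n\}.$$

Choose $k$ so large that $n^2h_k^{s-2}\le1$. With $p=s/(s-2)$,

$$\|\Gamma_u\wedge1\|_{L_p}^p\ge2^{-n}n^{2p}h_k^s=n^{2p-2}\varepsilon(u).$$

Since $n$ is arbitrary, (29) fails for $r=p$, and hence for every larger $r$. The same modification of example (b) gives $\|\Gamma_u^1\wedge1\|_{L_2}^2\ge4n^2\varepsilon(u)$, so (30) fails for $r=2$. ■

**Remark 8.2.** The controls in example (a) satisfy the first order condition of [1] exactly, while Corollary 7.4(a) shows that they are not optimal. With $s=3$, the example shows that the exponent $1/3$ cannot be raised for data with Lipschitz second derivatives, even in dimension one. By Theorem 7.3 it is raised as soon as $s>3$, and by example (b) the value $1/2$ reached at $s=4$ cannot be exceeded.
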